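# Drift estimation for Gaussian processes when the observation times are chosen after seeing the path

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $X_t=\mu t+\sigma G_t$ we study the usual maximum likelihood estimator of $\mu$ when the observation times depend arbitrarily on the whole path. For eight of the nine classes of self-similar noise listed by Luo, the standardized error is almost surely bounded over all finite sets of times with a given endpoint. The estimator is strongly consistent under every selection rule, with an exact law of the iterated logarithm. It is asymptotically normal whenever the relative mesh $\delta$ tends to zero. For fractional Brownian motion with $H\ne1/2$, the worst-case Berry–Esseen distance has exact order $\delta^{\min(H,1/2)}$. For the remaining class the standardized error is unbounded.

**Keywords:** Gaussian process; drift estimator; preferential sampling; post-selection inference; Berry–Esseen bound.

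## 1. Introduction

Let $G$ be a centered Gaussian process with covariance $R$, and consider
$$X_t=\mu t+\sigma G_t,\qquad t\ge0,$$
where $\mu\in\mathbb R$ and $\sigma>0$. A *design* is a finite set $D=\{t_1<\dots<t_n\}\subset(0,\infty)$. Let $\mathbf t,\mathbf X,\mathbf G$ be the corresponding column vectors, and suppose that $\mathbf V=(R(t_i,t_j))$ is invertible. The maximum likelihood estimator and its standardized error are
$$\hat\mu_D=\frac{\mathbf t'\mathbf V^{-1}\mathbf X}{I_D},\qquad Y_D=\frac{\sqrt{I_D}}{\sigma}(\hat\mu_D-\mu)=\frac{M_D}{\sqrt{I_D}},$$
where $I_D=\mathbf t'\mathbf V^{-1}\mathbf t$ and $M_D=\mathbf t'\mathbf V^{-1}\mathbf G$. For fixed $D$, the variable $Y_D$ is standard normal.

Hu et al. [9] proved strong consistency for fractional Brownian motion on a regular grid. Mishura et al. [14] treated noises with stationary increments. Luo [13] allowed irregular times with $t_n$ of polynomial growth, assuming only that $\mathbf V$ is invertible and $\mathbb EG_t^2\le ct^\beta$ with $\beta<2$, and checked these assumptions for nine classes of covariances. Al-Harby et al. [3] recently treated sums of sub-fractional Brownian motions. In all these papers the times are deterministic.

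In practice, a sensor may record only when the signal does something notable, and an analyst may discard readings after looking at them. We ask: *how far can $\hat\mu_D$ be moved by someone who sees the whole path and then chooses $D$?*

Diggle et al. [7] showed that such preferential sampling can bias likelihood estimators. The paper [16] finds other estimators that remain consistent in their framework and its extensions. Kirichenko and Grünwald [10] let an adversary choose the sample size, but not which observations are kept. Berk et al. [4] protect against arbitrary selection of regressors by maximizing the standardized error over all choices, and we borrow this point of view.

For subsets of $n$ times, a union bound gives only $\max|Y_D|=O_P(\sqrt n)$. Under the assumptions of [13] this cannot be improved (Proposition 1.5). We obtain a bound independent of $n$ under two hypotheses. Write $\hat k(\lambda)=\int e^{-i\lambda x}k(x)\,dx$, and let $\mathcal W$ be the class of functions $k$ with $\int e^{a|x|}|k(x)|\,dx<\infty$ for some $a>0$.

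**Hypothesis 1.1.** There is $\beta\in(0,2)$ such that $R(cs,ct)=c^\beta R(s,t)$ for all $c>0$.

**Hypothesis 1.2.** The function $r(x)=R(e^{x/2},e^{-x/2})$ is continuous and integrable, and $f=\hat r$ is strictly positive on $\mathbb R$. For some $h\in(0,1)$, $c>0$ and $k\in\mathcal W$,
$$f(\lambda)=c(1+\lambda^2)^{-h-1/2}\big(1+\hat k(\lambda)\big).\tag{1.1}$$

**Theorem 1.3.** *Consider the following covariances, numbered as in [13] and written up to positive factors:*

1. $\operatorname{sgn}(1-K)\,[s^{2HK}+t^{2HK}-(s^{2H}+t^{2H})^K]$;
2. $\frac12[s^{2H}+t^{2H}-|t-s|^{2H}]$;
3. $(s+t)^{2H}-|t-s|^{2H}$;
4. $s^{2H}+t^{2H}-\frac12[(s+t)^{2H}+|t-s|^{2H}]$;
5. $(s+t)^{2H}-\max(s,t)^{2H}$, $\ H<\frac12$;
6. $\max(s,t)^{2H}-|t-s|^{2H}$, $\ H<\frac12$;
7. $s^{2H}+t^{2H}-K(s+t)^{2H}-(1-K)|t-s|^{2H}$, $\ H<\frac12$, $K<1$;
8. $(s^{2H}+t^{2H})^K-|t-s|^{2HK}$;
9. $(s^{2H}+t^{2H})^K-\frac12[(s+t)^{2HK}+|t-s|^{2HK}]$.

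*Here $H\in(0,1)$, $K\in(0,2)\setminus\{1\}$ and $HK<1$. Classes 2–9 satisfy Hypotheses 1.1 and 1.2. We have $\beta=2H$ in classes 2–7 and $\beta=2HK$ in classes 8–9. Moreover $h=\beta/2$, except in class 5, where $h=1/2$.*

Let $\mathcal D_T(\delta)$ be the set of designs with $t_n=T$ and $t_i-t_{i-1}\le\delta T$ for all $i$, where $t_0=0$. A *selection rule* is any random design $\tau$. With $\Phi$ the standard normal distribution function, put
$$\mathcal B(\delta)=\sup_\tau\ \sup_{z\in\mathbb R}|P(Y_\tau\le z)-\Phi(z)|,$$
where $\tau$ ranges over the rules with values in $\mathcal D_T(\delta)$. By self-similarity, $\mathcal B(\delta)$ does not depend on $T$. We write $[g]_{\gamma,A}$ for the $\gamma$-Hölder seminorm on $A$, omitting $A$ when $A=\mathbb R$. Set $\tilde G_t=t^{h-\beta/2}G_t$ and $\tilde G_0=0$.

**Theorem 1.4.** *Assume Hypotheses 1.1 and 1.2.*

1. *There are constants $\gamma\in(0,h)$ and $C$ such that, simultaneously for all $T$ and all designs with $\max D=T$,*
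$$|Y_D|\le CT^{\gamma-h}[\tilde G]_{\gamma,[0,T]}.\tag{1.2}$$
*The number $m=\mathbb E\sup_{\max D=T}|Y_D|$ is finite and independent of $T$, and*
$$P\Big(\sup_{\max D=T}|Y_D|>m+z\Big)\le e^{-z^2/2},\qquad z>0.\tag{1.3}$$
*Almost surely,*
$$\limsup_{T\to\infty}\frac{T^{1-\beta/2}}{\sqrt{2\log\log T}}\ \sup_{\max D=T}|\hat\mu_D-\mu|=\sigma\sqrt{R(1,1)}.\tag{1.4}$$
*In particular, $\hat\mu_{\tau_j}\to\mu$ almost surely for every sequence of rules with $\max\tau_j\to\infty$.*

2. *$\mathcal B(\delta)\to0$ as $\delta\to0$.*

3. *If $G$ is fractional Brownian motion with $H\ne1/2$, there are $c,C>0$ depending only on $H$ such that*
$$c\,\delta^{\min(H,1/2)}\le\mathcal B(\delta)\le C\,\delta^{\min(H,1/2)},\qquad 0<\delta\le1.$$

For Brownian motion $\hat\mu_D=X_T/T$, so $\mathcal B\equiv0$. The next result shows that the assumptions of [13] do not suffice for Theorem 1.4.

**Proposition 1.5.**

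(a) *In class 1, for every $\delta>0$, we have $\sup_{D\in\mathcal D_T(\delta)}Y_D=\infty$ almost surely and $\mathcal B(\delta)=1$.*

(b) *There are a continuous Gaussian martingale with $t\le\mathbb EG_t^2\le3t$ and rules $\tau_j\subset\{1,\dots,2j\}$, keeping all even times, such that almost surely*
$$\hat\mu_{\tau_j}\to\mu+\frac{3\sigma}{7\sqrt{2\pi}}.$$

**Remark 1.6.** (a) By (1.3), enlarging the normal quantile by an amount independent of $n$ gives a confidence interval that is valid after any selection with the given endpoint. By part 2, no enlargement is needed asymptotically if the gaps are $o(T)$.

(b) The $\sigma$ in $Y_D$ is the true value. Its maximum likelihood estimator is not protected against selection: it vanishes if one keeps only times at which the path meets its chord.

(c) We do not determine the rate in part 2 for the other classes, nor whether $\hat\mu_D$ itself remains consistent under selection in class 1.

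Section 2 collects the tools. Sections 3, 4 and 5 prove Theorem 1.3, Theorem 1.4 and Proposition 1.5. Throughout, $\alpha=h+1/2$, and the constants $c,C$ never depend on the design.

## 2. Preliminary

### 2.1. Self-similar Gaussian processes

Under the hypotheses, $e^{-\beta x/2}G_{e^x}$ is stationary with covariance $r$. Positivity of $f$ makes every $\mathbf V$ invertible. By (1.1), $r$ decays exponentially and $r(0)-r(x)\le C|x|^{2h}$. Treating $s\le t/2$ and $t/2<s\le t$ separately, we obtain
$$\mathbb E(\tilde G_t-\tilde G_s)^2\le C|t-s|^{2h}.\tag{2.1}$$
By Kolmogorov's criterion, $\mathbb E[\tilde G]_{\gamma,[0,T]}<\infty$ for $\gamma<h$. Since $M_D$ and $I_D$ are continuous in $(t_1,\dots,t_n)$, suprema over designs may be taken over countable dense families.

We use Wiener's lemma for weighted algebras [8] in the following form. If $k\in\mathcal W$ and $1+\hat k$ has no real zero, then it has no zero in a strip around $\mathbb R$, and $(1+\hat k)^{-1}=1+\hat k_*$ with $k_*\in\mathcal W$.

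Class 1 has the representation [11, 13]
$$G_t=c\int_0^\infty\big(1-e^{-\theta t^{2H}}\big)\theta^{-(1+K)/2}\,dW_\theta,\tag{2.2}$$
where $W$ is a Brownian motion.

### 2.2. Gaussian space

We have $\mathbb E(M_DG_t)=t$ for $t\in D$, and $\mathbb EM_D^2=I_D$. So for $D\subset D'$, the variable $M_D$ is the orthogonal projection of $M_{D'}$ on the span of $(G_t)_{t\in D}$. In particular, $I_D$ increases with $D$.

Suppose that $I=\sup_{\max D=1}I_D$ is finite. Then the net $(M_D)$ converges in $L^2$. Its limit is the unique $M$ in the closed span of $(G_t)_{t\le1}$ such that
$$\mathbb E(MG_t)=t,\qquad 0<t\le1.\tag{2.3}$$
Moreover $M_D=\mathbb E(M\mid G_t,\,t\in D)$, $\mathbb EM^2=I$ and $\mathbb E(M-M_D)^2=I-I_D$.

We also use three classical facts.

* **Borell–TIS inequality** [2]. Let $S=\sup_i|Z_i|$ be finite, where $(Z_i)$ is a countable centered Gaussian family with maximal variance $v^2$. Then $P(S>\mathbb ES+vz)\le e^{-z^2/2}$. Consequently $\mathbb ES^2\le C(\mathbb ES)^2$.
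* **Sudakov–Fernique inequality** [2]. If two centered Gaussian vectors satisfy $\mathbb E(Z_i-Z_j)^2\ge\mathbb E(Z_i'-Z_j')^2$ for all $i,j$, then $\mathbb E\max Z_i\ge\mathbb E\max Z_i'$.
* **Pickands' theorem** [17]. A stationary standard Gaussian sequence with exponentially decaying correlations satisfies $\limsup_j Z_j/\sqrt{2\log j}=1$ almost surely.

### 2.3. Fractional Brownian interpolation

Let $B$ be two-sided fractional Brownian motion of index $h$, with covariance $R_h$. Given a finite nonempty set $F\subset\mathbb R$ and a function $g$, let $P_Fg$ be the function of the form
$$u(x)=a+\sum_{z\in F}a_z|x-z|^{2h},\qquad\sum_{z\in F}a_z=0,\tag{2.4}$$
that equals $g$ on $F$. It exists and is unique because $|x-y|^{2h}$ is strictly conditionally negative definite.

If $0\in F$ and $g(0)=0$, then $P_Fg$ is a linear combination of the functions $R_h(\cdot,z)$, $z\in F$. In particular, $P_FB(x)=\mathbb E(B_x\mid B_z,\,z\in F)$ when $0\in F$.

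Any function (2.4) is locally Hölder of order $\min(1,2h)$ and satisfies $u'(x)=O(|x|^{2h-2})$ at infinity. Hence $[u]_\gamma<\infty$ for $\gamma$ near $h$. We call the components of $\mathbb R\setminus F$ *gaps*, and put $d(x)=\operatorname{dist}(x,F)$.

## 3. Proof of Theorem 1.3

Hypothesis 1.1 is immediate. We first prove (1.1) for all eight classes.

For $x>0$ we have $r(x)=e^{\beta x/2}R(1,e^{-x})$. For small $z$, $R(1,z)$ is a convergent power series in $z$ and $z^{2H}$ without constant term. Since $\beta/2<\min(1,2H)$, the function $r$ and all its derivatives decay exponentially. Also $r$ is smooth away from $0$, and near $0$
$$r(x)=A_0(x)-|x|^{2h}A_1(x)+|x|A_2(x),$$
with smooth $A_j$ and $A_1(0)>0$. We may take $A_2=0$ except in class 6, where $h<1/2$.

The same description holds for $e^{bx}r(x)$, uniformly in small $|b|$ and with the same values $A_j(0)$. For $A\in C_c^\infty$ and $0<p<2$, the Fourier transform of $|x|^pA(x)$ is
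$$-2\Gamma(p+1)\sin(\pi p/2)A(0)|\lambda|^{-1-p}+O(|\lambda|^{-2-p});$$
see [12]. Therefore, in a strip around $\mathbb R$,
$$(1+\lambda^2)^\alpha f(\lambda)=c+c'(1+\lambda^2)^{\alpha-1}+E(\lambda).$$
Here $c>0$, $c'=0$ outside class 6, and $E$ is analytic and $O((1+|\lambda|)^{-1})$. For $\alpha<1$, the function $(1+\lambda^2)^{\alpha-1}$ is the transform of a Bessel potential kernel, which lies in $\mathcal W$. By the Paley–Wiener theorem, $E$ is the transform of a function in an exponentially weighted $L^2$ space, which also lies in $\mathcal W$. This proves (1.1).

It remains to prove that $f>0$.

**Classes 3 and 4.** We have
$$R(s,t)=c\int_0^\infty q(su)q(tu)u^{-1-2H}\,du,$$
with $q=\sin$ and $q=1-\cos$ respectively. Put $z=-H+i\lambda$. Taking Mellin transforms shows that $f(\lambda)$ is a positive multiple of $|\Gamma(z)\sin(\pi z/2)|^2$, respectively $|\Gamma(z)\cos(\pi z/2)|^2$. Neither vanishes.

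**Classes 5 and 6.** It suffices to show that $r>0$ and $r''>0$ on $(0,\infty)$, because
$$f(\lambda)=2\lambda^{-2}\int_0^\infty(1-\cos\lambda x)\,r''(x)\,dx,\qquad\lambda\neq0.$$
In class 6, $r(x)=\sum_{j\ge1}c_je^{-(j-H)x}$ with $c_j>0$. In class 5,
$$r=2H\int_0^1q_v\,dv,\qquad q_v(x)=e^{(H-1)x}(1+ve^{-x})^{2H-1}.$$
Put $p=ve^{-x}/(1+ve^{-x})\le1/2$. Then
$$(\log q_v)'=H-1+(1-2H)p\le-\tfrac12,\qquad(\log q_v)''=-(1-2H)p(1-p)>-\tfrac14.$$
Hence $q_v''>0$.

**Classes 2 and 7, and classes 8 and 9 with $K>1$.** Class 2 is a positive combination of classes 3 and 4. As observed in [13], each of the others is a positive combination of a covariance of class 1 and one of class 2 or 4. The first summand has a nonnegative spectral density and the second a positive one.

**Classes 8 and 9 with $K<1$.** Put $A=s^{2H}+t^{2H}$. Since $2|R_H(s,\pm t)|\le A$, the binomial series gives, in class 8,
$$R(s,t)=\sum_{j\ge1}c_jA^{K-j}R_H(s,t)^j,\qquad c_j>0.$$
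In class 9, $R_H(s,t)^j$ is replaced by $\frac12[R_H(s,t)^j+R_H(s,-t)^j]$. This is the covariance of the even part of a process with covariance $R_H^j$. The kernel $A^{K-j}$ is a mixture of the kernels $e^{-\theta s^{2H}}e^{-\theta t^{2H}}$. So every term is positive semidefinite.

The spectral density of the term $j=1$ is the convolution of a density of class 2 or 4 with a nonzero positive measure. It is therefore positive. ∎

## 4. Proof of Theorem 1.4

We begin with a formula on a single gap $J$. Put $q(x)=\prod_{z\in\partial J}|x-z|$ and
$$p(x,y)=\frac{\sin\pi\alpha}{\pi}\Big(\frac{q(x)}{q(y)}\Big)^{\alpha}\frac1{|x-y|},\qquad x\in J,\ y\notin\bar J.$$
For $h<1/2$ this is the Poisson kernel of M. Riesz [18]. For $h>1/2$ it is negative. Abatangelo, Jarohs and Saldaña [1] studied such kernels and the resulting failure of the maximum principle. We prove the version we need.

**Lemma 4.1.** *Let $u$ have the form (2.4). Let $\ell$ be the affine function equal to $u$ on $\partial J$, taken constant if $J$ is unbounded. Then*
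$$u(x)-\ell(x)=\int_{J^c}p(x,y)\,(u-\ell)(y)\,dy,\qquad x\in J.\tag{4.1}$$
*If $h<1/2$, the formula also holds with $\ell=0$.*

*Proof.* Continue $\Psi=(u-\ell)q^{-\alpha}$ analytically from $J$ to the plane slit along $J^c=\mathbb R\setminus J$. Near an endpoint $z$, we have $\Psi(\zeta)=O(|\zeta-z|^{-|h-1/2|})$. At infinity $\Psi$ decays like a negative power of $|\zeta|$; for unbounded $J$ this uses $\sum a_z=0$. Cauchy's formula gives
$$\Psi(x)=\frac1\pi\int_{J^c}\frac{\operatorname{Im}\Psi(y+i0)}{y-x}\,dy.$$

Let $y$ lie to the right of $J$. At $y+i0$, the factor $q^{-\alpha}$ has phase $e^{i\pi\alpha}$. A term of (2.4) with $z$ between $J$ and $y$ has phase $e^{-2\pi ih}$, and all other terms keep their real values. Since $\sin\pi(\alpha-2h)=\sin\pi\alpha$,
$$\operatorname{Im}\Psi(y+i0)=\sin(\pi\alpha)\,(u-\ell)(y)\,q(y)^{-\alpha}.$$
To the left of $J$ the sign is reversed. This proves (4.1).

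If $h<1/2$ and $\ell=0$, the endpoint singularities have order $\alpha<1$ and $\Psi$ still decays, so the same proof applies. ∎

The next lemma replaces the maximum principle by a contraction. It plays the role that mesh-independent bounds [5] play for polynomial splines.

**Lemma 4.2.** *Let $\epsilon>0$ be sufficiently small, depending on $h$. Put $\gamma=h-\epsilon$ and let $\kappa\in\{0,2\epsilon\}$. The following hold with a constant $C_0$ depending only on $h$ and $\epsilon$.*

(a) *Let $\rho>0$ be 1-Lipschitz, with $\rho\ge d$ everywhere and $\rho\ge|J|$ on each bounded gap $J$. If $|g(x)-g(y)|\le|x-y|^\gamma(\rho(x)+\rho(y))^\kappa$ for all $x,y$, then*
$$|P_Fg-g|\le C_0\,d^\gamma\rho^\kappa.$$

(b) *$[P_Fg]_\gamma\le C_0[g]_\gamma$ and $|P_Fg-g|\le C_0[g]_\gamma\,d^\gamma$.*

(c) *If $h<1/2$ and $g\ge0$ on $F$, then $P_Fg\ge0$.*

*Proof.* Put $u=P_Fg$. Fix $x$ in a gap $J$, and abbreviate $d=d(x)$ and $\rho=\rho(x)$. The substitution $v=q(y)/q(x)$ carries $|p(x,y)|\,dy$ to the measure
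$$\mathfrak m(dv)=\frac{|\cos\pi h|}{\pi}\,\frac{v^{-\alpha}}{1+v}\,dv\quad\text{on }(0,\infty).$$
For a half-line this is immediate, and $\operatorname{dist}(y,J)=vd$. For $J=(-L,L)$, add the contributions of $y$ and $-y$, and use $y^2-x^2=(L^2-x^2)(1+v)$. In that case $y^2-L^2=(L^2-x^2)v$ also gives
$$\operatorname{dist}(y,J)\le\min\big(vd,\ (vd\,|J|)^{1/2}\big).\tag{4.2}$$
As $\epsilon\to0$,
$$\theta:=\int v^\gamma(2+v)^\kappa\,\mathfrak m(dv)\ \longrightarrow\ \frac{|\cos\pi h|}{\pi}\int_0^\infty\frac{v^{-1/2}}{1+v}\,dv=|\cos\pi h|<1.$$
Put $\gamma'=\max(\gamma,1/2)$. Take $\epsilon$ so small that $\theta<1$, $\gamma'+\kappa<\alpha$ and $\gamma>\max(0,2h-1)$.

(a) We have $\rho(y)\le(2+v)\rho$, and $\rho(z)\le2\rho$ for $z\in\partial J$. If $J$ is bounded, the slope of $\ell$ is at most $|J|^{\gamma-1}(4\rho)^\kappa$ in absolute value. By (4.2),
$$|J|^{\gamma-1}\operatorname{dist}(y,J)\le|J|^{\gamma-\gamma'}(vd)^{\gamma'}\le d^\gamma v^{\gamma'}.$$
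Comparing with the nearest endpoint of $J$, we find for either type of gap
$$|g-\ell|(y)\le d^\gamma\rho^\kappa(4+v)^\kappa(v^\gamma+v^{\gamma'}),\qquad|g-\ell|(x)\le Cd^\gamma\rho^\kappa.$$
The first bound is $\mathfrak m$-integrable.

Let $N$ be the supremum of $|u-g|/(d^\gamma\rho^\kappa)$ over $\mathbb R\setminus F$. It is finite, because $u=g$ on $F$, $[u]_\gamma<\infty$ and $\inf\rho>0$. Write $u-\ell=(u-g)+(g-\ell)$ and use $d(y)\le vd$. This gives
$$\int_{J^c}|p(x,y)|\,|u-\ell|(y)\,dy\le(\theta N+C)\,d^\gamma\rho^\kappa.\tag{4.3}$$
Now (4.1) yields $N\le\theta N+C$, which proves (a).

(b) Assume $[g]_\gamma\le1$. The second assertion is (a) with $\kappa=0$ and $\rho=1+\operatorname{diam}F+d$. Since $|\partial_xp|\le4|p|/d$, differentiating (4.1) and using (4.3) gives $|u'|\le Cd^{\gamma-1}$. Hence $|u(x)-u(x')|\le C|x-x'|^\gamma$ when $|x-x'|\le d(x)/2$. Otherwise $d(x),d(x')\le3|x-x'|$, and the same bound follows from the second assertion.

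(c) The number $N^-=\sup u^-/d^\gamma$, where $u^-=\max(-u,0)$, is finite. Here $p>0$, so (4.1) with $\ell=0$ gives $N^-\le\theta N^-$. Thus $N^-=0$. ∎

We now pass from fractional Brownian motion to $G$. The proof uses exponential weights in the manner of Combes and Thomas [6], and absorbs a lower-order term in the manner of Schatz [19].

**Lemma 4.3.** *Under Hypotheses 1.1 and 1.2, there are $\gamma\in(0,h)$ and $C$ with the following property. If $\max D=1$, $\mathbf w=\mathbf V^{-1}\mathbf t$ and $g(0)=0$, then*
$$I_D\le C,\qquad\Big|\sum_iw_i\,t_i^{\beta/2-h}g(t_i)\Big|\le C[g]_{\gamma,[0,1]}.$$

*Proof.* Put $x_i=\log t_i$ and $\omega=\sum_iw_it_i^{\beta/2}\delta_{x_i}$. Fix a smooth function $\psi$ equal to $e^{(1-\beta/2)x}$ for $x\le0$ and to $0$ for $x\ge1$. The equation $\mathbf{Vw}=\mathbf t$ says that
$$(r*\omega)(x_i)=\psi(x_i)\quad\text{for all }i.\tag{4.4}$$

Let $r_0$ be a suitable positive multiple of $R_h(e^{x/2},e^{-x/2})$. By Theorem 1.3 and Wiener's lemma,
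$$r=r_0+k*r_0$$
for some real even $k\in\mathcal W$. The function $\hat\psi/\hat r_0$ is analytic and rapidly decreasing in a strip. So $\psi=r_0*\nu$ for some $\nu\in\mathcal W$.

By (1.1), $f(\lambda-ib)/f(\lambda)\to1$ uniformly on $\mathbb R$ as $b\to0$. We can therefore choose $0<a<1-\beta/2$ such that $\int e^{a|x|}(|r|+|k|+|\nu|)\,dx<\infty$ and
$$c(1+\lambda^2)^{-\alpha}\le\operatorname{Re}f(\lambda-ib)\le|f(\lambda-ib)|\le C(1+\lambda^2)^{-\alpha},\qquad0\le b\le a.$$
Take $\epsilon\le a/2$ as in Lemma 4.2, and $\gamma=h-\epsilon$.

*Step 1: an energy estimate.* A subscript $b\in[0,a]$ denotes multiplication by $e^{-bx}$. By (4.4), $r_b*\omega_b=\psi_b$ on the support of $\omega_b$. Put $Q_b=\int|\widehat{\omega_b}|^2(1+\lambda^2)^{-\alpha}d\lambda$. Integrating against $\omega_b$, we obtain
$$cQ_b\le\frac1{2\pi}\int|\widehat{\omega_b}|^2\operatorname{Re}f(\lambda-ib)\,d\lambda=\omega_b(\psi_b)\le CQ_b^{1/2},$$
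because $\psi_b$ is a Schwartz function. Hence $Q_b\le C$ and $I_D=\omega(\psi)\le C$.

For fixed $\varphi\in C_c^\infty$, Plancherel's theorem now gives $\|e^{-bx}(\varphi*\omega)\|_2\le C_\varphi$. Apply the Cauchy–Schwarz inequality with $b=0$ on $x>0$ and with $b=2\epsilon$ on $x<0$. We get
$$\int e^{-\epsilon x}|\varphi*\omega|(x)\,dx\le C_\varphi.\tag{4.5}$$

*Step 2: interpolation.* For a function $y$ on $\mathbb R$, let $\|y\|$ be the $\gamma$-Hölder seminorm of the function equal to $t^hy(\log t)$ for $t>0$ and to $0$ for $t\le0$. Then
$$|y(x)|\le e^{-\epsilon x}\|y\|,\qquad\|y(\cdot-z)\|=e^{\epsilon z}\|y\|.\tag{4.6}$$
Let $N=\sup_{\|y\|\le1}|\omega(y)|$. It is finite because $\omega$ has finite support.

Let $\|y\|\le1$. By Lemma 4.2(b) with $F=D\cup\{0\}$, there is $u=\sum_ia_ir_0(\cdot-x_i)$ with $u(x_i)=y(x_i)$ for all $i$ and $\|u\|\le C_0$. By (4.4),
$$\omega(u+k*u)=\sum_ia_i\psi(x_i)=\int u\nu\,dx.$$
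Therefore
$$\omega(y)=\omega(u)=\int u\nu\,dx-\omega(k*u).$$

*Step 3: absorption.* Split $k=k'+k''$, where $k''\in C_c^\infty$ is even and $\int e^{a|x|}|k'|\,dx\le1/(2C_0)$. By (4.6), $|\int u\nu\,dx|\le C$ and $\|k'*u\|\le1/2$. By (4.5) and (4.6),
$$|\omega(k''*u)|=\Big|\int u\,(k''*\omega)\,dx\Big|\le C.$$
Thus $N\le C+N/2$, so $N\le2C$. To conclude, extend $g$ as a constant on $[1,\infty)$ and take $y(x)=e^{-hx}g(e^x)$. ∎

By Lemma 4.3, the variable $M$ of (2.3) exists, and
$$\eta=\eta(\delta)=\mathbb E\sup_{D\in\mathcal D_1(\delta)}|M_D-M|$$
is finite.

**Lemma 4.4.** *There are $c,C,\eta_0>0$ such that $c\eta\le\mathcal B(\delta)\le C\eta$ whenever $\eta\le\eta_0$.*

*Proof.* The case $\eta=0$ is trivial. Put $\xi=M/\sqrt I$ and
$$U_D=\frac{\sqrt I\,M_D}{I_D}-\xi=\frac{\sqrt I}{I_D}(M_D-M)+\Big(\frac I{I_D}-1\Big)\xi.$$
Since $\mathbb E(M_DM)=I_D$, the whole family $(U_D)$ is independent of the standard normal variable $\xi$. For $D\in\mathcal D_1(\delta)$,
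$$1/R(1,1)\le I_D\le I,\qquad I-I_D=\mathbb E(M-M_D)^2\le\tfrac\pi2\eta^2.$$

Let $\Delta=\sup_{D\in\mathcal D_1(\delta)}U_D$. The variable $M$ is an almost sure limit of variables $M_D$ with $D\in\mathcal D_1(\delta)$. So $\sup(M_D-M)$ and $\sup(M-M_D)$ are nonnegative. They have the same law, and hence each has mean at least $\eta/2$. It follows that
$$c\eta-C\eta^2\le\mathbb E\Delta\le C\eta,\qquad\mathbb E\Delta^2\le C\eta^2.$$

The inequality $Y_D\le z$ is equivalent to $\xi+U_D\le z\sqrt{I/I_D}$. This threshold lies between $z_-$ and $z_+$, where $z_\pm=z\pm C\eta^2|z|$. Also $\inf U_D$ has the law of $-\Delta$. By independence, every rule satisfies
$$\mathbb E\Phi(z_--\Delta)\le P(Y_\tau\le z)\le\mathbb E\Phi(z_++\Delta).$$
Since $|\Phi(z_\pm)-\Phi(z)|\le C\eta^2$ uniformly in $z$, the upper bound follows.

For the lower bound, let $\tau$ be the first design in a countable dense family for which $U_D\ge\Delta-\eta^2$. Taylor's formula gives
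$$P(Y_\tau\le0)\le\mathbb E\Phi(\eta^2-\Delta)\le\frac12-\frac{\mathbb E\Delta}{\sqrt{2\pi}}+C\eta^2,$$
which is at most $\frac12-c\eta$ for small $\eta$. ∎

### Proof of Theorem 1.4.1

For $T=1$, (1.2) follows from Lemma 4.3 with $g=\tilde G$, since $I_D\ge1/R(1,1)$. In general, $Y_D$ is unchanged when $D$ is replaced by $D/T$ and the path by $t\mapsto T^{-\beta/2}G_{Tt}$. This gives (1.2) for all $T$, and shows that $m$ is finite and independent of $T$. The Borell–TIS inequality gives (1.3).

The variables $S_j=\sup\{|Y_D|:e^j\le\max D\le e^{j+1}\}$ have a common law, with finite mean by (1.2). The Borell–TIS inequality and the Borel–Cantelli lemma give
$$\limsup_{j\to\infty}\frac{S_j}{\sqrt{2\log j}}\le1.$$
Pickands' theorem gives $\limsup_j Y_{\{e^j\}}/\sqrt{2\log j}=1$. Finally, if $\max D=T$, then
$$|\hat\mu_D-\mu|=\frac{\sigma|Y_D|}{\sqrt{I_D}}\le\sigma\sqrt{R(1,1)}\,T^{\beta/2-1}|Y_D|,$$
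with equality for $D=\{T\}$. This proves (1.4). ∎

### Proof of Theorem 1.4.2

By Lemma 4.4 it suffices to show that $\eta(\delta)\to0$. First,
$$v(\delta):=\sup_{D\in\mathcal D_1(\delta)}\|M-M_D\|_2\to0.$$
Indeed, approximate $M$ by a fixed finite combination of values of $G$, and move each time to the nearest point of $D$. Then use mean-square continuity and the fact that $M_D$ is the best approximation of $M$ based on $D$.

Let $\mathcal F_j=\sigma(G_{1/j},G_{2/j},\dots,G_1)$ and $Z^j_t=\tilde G_t-\mathbb E(\tilde G_t\mid\mathcal F_j)$. With $\gamma=h-\epsilon$ as in Lemma 4.3, (2.1) gives
$$\mathbb E(Z^j_t-Z^j_s)^2\le C\min(|t-s|,1/j)^{2h}\le Cj^{-\epsilon}|t-s|^{2h-\epsilon}.$$
So $\mathbb E[Z^j]_{\gamma,[0,1]}\le Cj^{-\epsilon/2}$ by Kolmogorov's criterion. Lemma 4.3 with $g=Z^j$ yields
$$\mathbb E\sup_D|M_D-\mathbb E(M_D\mid\mathcal F_j)|\le Cj^{-\epsilon/2}.$$
Passing to the limit, the same bound holds for $\mathbb E|M-\mathbb E(M\mid\mathcal F_j)|$.

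Expand $\mathbb E(M_D-M\mid\mathcal F_j)$ in an orthonormal basis of the span of $G_{1/j},\dots,G_1$. The Cauchy–Schwarz inequality gives
$$\mathbb E\sup_{D\in\mathcal D_1(\delta)}|\mathbb E(M_D-M\mid\mathcal F_j)|\le\sqrt j\,v(\delta).$$
Thus $\eta(\delta)\le Cj^{-\epsilon/2}+\sqrt j\,v(\delta)$. Let $\delta\to0$ and then $j\to\infty$. ∎

### Proof of Theorem 1.4.3

Here $G=B$ and $h=H$. By Lemma 4.4 and the monotonicity of $\mathcal B$, it suffices to prove that $\eta(\delta)$ has exact order $\delta^{\min(H,1/2)}$ as $\delta\to0$.

Norros, Valkeila and Virtamo [15] showed that (2.3) is solved by
$$M=\int_0^1\phi\,dB,\qquad\phi(x)=c_H\,(x(1-x))^{1/2-H},\quad c_H>0.$$
Integration by parts gives
$$M=B_1\int_0^1\phi\,dx-\int_0^1\phi'(x)(B_x-xB_1)\,dx,$$
where the last integral converges absolutely in $L^2$. Conditioning on the observations, we obtain
$$M-M_D=\int_0^1\phi'(x)\,(P_FB-B)(x)\,dx,\qquad F=D\cup\{0\}.\tag{4.7}$$

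**Upper bound.** Fix $x_0\in(0,1)$ and put $\rho(x)=\delta+|x-x_0|$. This weight is admissible in Lemma 4.2(a) for every $D\in\mathcal D_1(\delta)$. Let
$$Z=\sup_{x\ne y}\frac{|B_x-B_y|}{|x-y|^\gamma(\rho(x)+\rho(y))^{2\epsilon}}.$$
By stationarity of increments, scaling and a dyadic decomposition,
$$\mathbb EZ\le C\delta^{-\epsilon}\sum_{j\ge0}2^{-2j\epsilon}\,\mathbb E[B]_{\gamma,[-2^j,2^j]}\le C\delta^{-\epsilon}\sum_{j\ge0}2^{-j\epsilon}.$$
Lemma 4.2(a) with $\kappa=2\epsilon$ therefore gives
$$\mathbb E\sup_{D\in\mathcal D_1(\delta)}|P_FB-B|(x_0)\le C\delta^{\epsilon}\min(x_0,1-x_0,\delta)^\gamma.$$
Since $|\phi'(x)|\le C\min(x,1-x)^{-1/2-H}$, formula (4.7) yields
$$\eta\le C\delta^\epsilon\int_0^\delta x^{-1/2-\epsilon}dx+C\delta^H\int_\delta^1x^{-1/2-H}dx\le C\delta^{\min(H,1/2)}.$$

**Test functions.** Let $\chi\in C_c^\infty(0,1)$. The spectral representation of $B$ provides a Gaussian variable $\zeta_\chi$ with
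$$\mathbb E(\zeta_\chi B_x)=\chi(x)\ \text{ for all }x,\qquad\mathbb E\zeta_\chi^2=c\int|\lambda|^{2\alpha}|\hat\chi|^2\,d\lambda.$$
By (4.7),
$$\mathbb E[(M-M_D)\zeta_\chi]=\int_0^1\phi'\,(P_F\chi-\chi)\,dx.\tag{4.8}$$
Fix a nonzero $\chi_0\ge0$ in $C_c^\infty(0,1)$, and let $\delta\le1/8$.

**Lower bound for $H>1/2$.** Choose $D\in\mathcal D_1(\delta)$ with $t_1=\delta$, and let $\chi=\chi_0(\cdot/\delta)$. Then $P_F\chi=0$, so (4.8) is at least $c\delta^{1/2-H}$ in absolute value. Since $\|\zeta_\chi\|_2=c\delta^{-H}$,
$$\eta\ge\sqrt{2/\pi}\,\|M-M_D\|_2\ge c\delta^{1/2}.$$

**Lower bound for $H<1/2$.** Let $N=\lfloor1/(8\delta)\rfloor$, and take disjoint open intervals $J_1,\dots,J_N$ of length $\delta$ in $[1/8,1/4]$. On these intervals $\phi'\ge c>0$. Let $\chi_i$ be the translate of $\chi_0(\cdot/\delta)$ to $J_i$.

Take a design $D_0\in\mathcal D_1(\delta')$ containing the endpoints of all the $J_i$, where $\delta'<\delta$ will be chosen below. For $S\subset\{1,\dots,N\}$ put
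$$D_S=D_0\setminus\bigcup_{i\in S}J_i\in\mathcal D_1(\delta),\qquad P_S=P_{D_S\cup\{0\}}.$$

Let $S\ne S'$, labelled so that $|S\setminus S'|\ge|S\triangle S'|/2$, and put $\chi=\sum_{i\in S\setminus S'}\chi_i$. Then $P_S\chi=0$. On $\bigcup_{i\in S'}J_i$ we have $P_{S'}\chi\ge0=\chi$, by Lemma 4.2(c). On the rest of $[0,1]$ we have $|P_{S'}\chi-\chi|\le C_0[\chi]_\gamma(\delta')^\gamma$, by Lemma 4.2(b).

The function $\phi'$ is integrable, and only finitely many $\chi$ occur. So for sufficiently small $\delta'$, (4.8) gives, for all such pairs,
$$\mathbb E[(M_{D_S}-M_{D_{S'}})\zeta_\chi]=\int_0^1\phi'\,P_{S'}\chi\,dx\ge c\delta\,|S\setminus S'|.$$
Since $\alpha<1$, Hölder's inequality gives
$$\mathbb E\zeta_\chi^2\le C\|\chi\|_2^{2-2\alpha}\|\chi'\|_2^{2\alpha}\le C\delta^{-2H}|S\setminus S'|.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E(M_{D_S}-M_{D_{S'}})^2\ge c\delta^{2+2H}|S\triangle S'|.$$
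Compare $(M_{D_S})$ with the family $c\delta^{1+H}\sum_{i\in S}\xi_i$, where the $\xi_i$ are independent standard normal variables. The Sudakov–Fernique inequality gives
$$\eta\ge\mathbb E\max_SM_{D_S}\ge cN\delta^{1+H}\ge c\delta^H.$$
This completes the proof. ∎

## 5. Proof of Proposition 1.5

(a) Take $T=1$. The matrices $\mathbf V$ are invertible by (2.2) and the linear independence of exponentials. Suppose that $\sup_{\max D=1}I_D<\infty$, so that (2.3) has a solution $M$. By (2.2), $t\mapsto\mathbb E(MG_t)$ is real analytic on $(0,\infty)$, so it equals $t$ for every $t>0$. This contradicts $|\mathbb E(MG_t)|\le Ct^{HK}$, because $HK<1$.

Hence there are increasing designs $D_j\in\mathcal D_1(\delta)$ with $I_{D_j}\to\infty$. The sequence $M_{D_j}$ has independent increments, so $\limsup_jY_{D_j}$ is almost surely constant by the zero–one law. For every $z$ it is at least $z$ with probability at least $1-\Phi(z)>0$. It is therefore infinite.

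Choosing the first $j$ with $Y_{D_j}>z$ shows that $\mathcal B(\delta)\ge\Phi(z)$ for every $z$.

(b) Let $G_t=\int_0^ta(s)\,dW_s$, where $a^2=1$ on $[2i,2i+1)$ and $a^2=3$ on $[2i+1,2i+2)$. Keep all even times, and keep the time $2i+1$ exactly when
$$X_{2i+1}-X_{2i}>X_{2i+2}-X_{2i+1}.$$

Let $\xi\sim N(0,1)$ and $\xi'\sim N(0,3)$ be the two increments of $G$ in a block $[2i,2i+2]$. If $\xi>\xi'$, the block contributes $\xi+\xi'/3$ to $M_D$ and $4/3$ to $I_D$. Otherwise it contributes $(\xi+\xi')/2$ and $1$. The mean contributions are
$$\mathbb E\Big[\Big(\frac\xi2-\frac{\xi'}6\Big)\mathbf 1_{\{\xi>\xi'\}}\Big]=\frac1{2\sqrt{2\pi}}\qquad\text{and}\qquad\frac76.$$
The blocks are independent and identically distributed, so the strong law of large numbers gives the stated limit. It also shows that $Y_{\tau_j}$ grows like a positive multiple of $\sqrt j$. ∎
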